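\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for the\\ Randomized Coordinate Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Chen, Zhu, and Li analyzed the Randomized Coordinate Subgradient method (RCS) for objectives whose subgradients grow at most linearly. Their main results are a $\widetilde\calO(1/\sqrt k)$ rate in the convex case and an $\calO(\varepsilon^{-4})$ complexity in the weakly convex case. We derive both from a single recursion, under the original hypotheses and with constants no larger than the original ones. The idea is to keep the slack in the subgradient inequality, which is large enough to cancel the growth of the subgradient. In the convex case, this removes the need to bound the iterates first. It also shows that the step sizes need not be square summable and that, for small step sizes, the constant contains no exponential factor. The rate under quadratic growth and the almost sure results follow as short corollaries.
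\end{abstract}

\section{Introduction}
The classical analysis of a subgradient method expands a square, applies the subgradient inequality, and sums. It needs a uniform bound on the subgradients, which many objectives lack. This paper shows that the same three steps still suffice for RCS when the subgradients grow linearly.

\subsection{Motivation and problem setup}
Zhao, Chen, Zhu, and Li \cite{ZCZL} proposed RCS for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=h(\Phi(x)),
\end{equation}
with $\Phi:\R^d\to\R^n$ smooth, $h:\R^n\to\R$ possibly nonsmooth, and $f$ convex or weakly convex. They assume $\|r\|\le L_1\|x\|+L_2$ for $r\in\partial f(x)$. This admits non-Lipschitz examples such as support vector machines and robust phase retrieval.

The difficulty is that a step of size $\alpha_k$ produces an error $\alpha_k^2\|r^k\|^2$ with no a priori uniform bound. The two main theorems of \cite{ZCZL} handle it in different ways. The convex theorem \cite[Theorem 5.1]{ZCZL} rests on three lemmas: a recursion with an expansion factor, a bound on the second moments of the iterates, and a second recursion that also requires a bound on their projections onto the solution set. The weakly convex theorem \cite[Theorem 6.1]{ZCZL} rests on an equivalence of error bounds for $f$ and its Moreau envelope, proved by contradiction. Our goal is one direct argument for both.

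\subsection{Main contributions}
\begin{enumerate}[label=(\alph*),itemsep=0.3ex]
\item Split the inner product in the usual one-step identity into a progress term $P$ and a slack $D\ge0$. If
\begin{equation}\label{eq:idea}
\|r\|\le G+\sqrt{2LD},
\end{equation}
then the Cauchy--Schwarz inequality gives the recursion of the Lipschitz case, with $G^2/(1-L\alpha_k)$ as the squared Lipschitz constant (Lemma~\ref{lem:recursion}).

\item For convex $f$, inequality \eqref{eq:idea} holds automatically, with $D$ the quantity that the subgradient inequality discards (Lemma~\ref{lem:cvx}). This is the main observation. One summation then proves \cite[Theorem 5.1]{ZCZL} for a larger class of step sizes (Theorem~\ref{thm:cvx}).

\item For weakly convex $f$, inequality \eqref{eq:idea} follows by evaluating the assumed error bound at the proximal point (Lemma~\ref{lem:wcvx}). One summation proves both parts of \cite[Theorem 6.1]{ZCZL}, with an explicit step size threshold (Theorem~\ref{thm:wcvx}). The ingredients of this part are known, and the gain is a shorter route.
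\end{enumerate}
No lemma of \cite{ZCZL} is used.

\subsection{Related works}
\emph{Analysis under linear growth.} The assumption goes back to Cohen and Zhu \cite{CZ}. Its stochastic form, the Blum--Gladyshev condition, is surveyed in \cite{AMW}. For general convex objectives and unmodified steps, the rate proofs known to us start from a recursion with a factor $1+\calO(\alpha_k^2)$. They remove it by first bounding the iterates, as in \cite{ZCZL} and \cite[Proposition 3.2]{VAF}, or by geometric reweighting \cite{DGG}. Other works change the method by anchoring \cite{AMW} or normalization \cite{LZZS}. Our recursion has no such factor. It uses that the second moment of an RCS step is proportional to the squared norm of a true subgradient, so it does not cover the general oracles of \cite{AMW,VAF,DGG}.

\emph{Subgradient bounds from upper growth.} The closest precedent for Lemma~\ref{lem:cvx} is due to Goujaud, Taylor, and Dieuleveut \cite[Theorem 2.6]{GTD}. They prove \eqref{eq:idea} with $G=0$ for convex functions with a quadratic upper bound around the solution set. We add a linear term to that argument, which allows kinks at the solutions. They also consider such mixed upper bounds, for a heavy-ball method that uses the optimal value. Grimmer \cite{Grimmer} instead assumes a bound on $\|r\|$ in terms of the suboptimality gap. Linear growth implies no such bound: the subgradients of $\max\{0,u^2-v\}$ grow linearly but are unbounded on its solution set.

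\emph{Weakly convex minimization.} The Moreau envelope was introduced as a potential for subgradient methods by Davis and Drusvyatskiy \cite{DD}. Evaluating an error bound at the proximal point is the argument of Drusvyatskiy and Lewis \cite[Theorem 3.4]{DL} for convex functions. Absorbing the error into the envelope gradient is the idea of \cite{ZCZL}. Zhu, Zhao, and Zhang \cite[Proposition 3.2]{ZZZ} isolate the corresponding subgradient bound, and refer to \cite{ZCZL} for the equivalence of error bounds.

\subsection{Notation}
As in \cite{ZCZL}, the solution set $\X^*$ of \eqref{eq:problem} is nonempty, $f^*$ is the optimal value, and $\overline\X=\{x:0\in\partial f(x)\}$. The symbol $\E_k$ denotes expectation conditional on everything that precedes the draw of the block index $i(k)$. Step sizes are positive and deterministic.

\section{Preliminaries and the Growth Assumption}
Throughout, $f:\R^d\to\R$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. Monotonicity of the subdifferential of this convex function reads
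\begin{equation}\label{eq:mono}
\langle r-v,x-y\rangle\ge-\rho\|x-y\|^2,\qquad r\in\partial f(x),\ v\in\partial f(y).
\end{equation}
Fix $\lambda>0$ with $\theta:=1-\lambda\rho>0$. The Moreau envelope is
\[
f_\lambda(x)=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}\ \ge f^*.
\]
The minimizer $\hat x$ is unique, $f_\lambda$ is continuously differentiable, and
\begin{equation}\label{eq:moreau}
\nabla f_\lambda(x)=(x-\hat x)/\lambda\in\partial f(\hat x).
\end{equation}
See \cite[Lemma 2.2]{DD} for the gradient formula. The inclusion is the optimality condition for $\hat x$.

The following assumption is in force in all statements.
\begin{assumption}\label{ass}
There are $L_1\ge0$ and $L_2>0$ with $\|r\|\le L_1\|x\|+L_2$ whenever $r\in\partial f(x)$.
\end{assumption}

\section{The Method and Its Basic Recursion}
Split the coordinates into $N$ blocks and fix $x^0$. At iteration $k$, RCS chooses $\zeta^k\in\partial h(\Phi(x^k))$ and then draws $i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past. With $r^k=\nabla\Phi(x^k)^\top\zeta^k$, it sets
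\[
x^{k+1}_{i(k)}=x^k_{i(k)}-\alpha_kr^k_{i(k)},\qquad x^{k+1}_j=x^k_j\quad(j\ne i(k)).
\]
Only one block of $r^k$ has to be computed. The setting of \cite{ZCZL} includes the chain rule $\partial f(x)=\nabla\Phi(x)^\top\partial h(\Phi(x))$, so $r^k\in\partial f(x^k)$. We use nothing else about $h$ and $\Phi$.

By Assumption~\ref{ass} and induction, $x^k$ and $r^k$ are bounded random vectors for each fixed $k$, so the expectations below are finite. If $z$ is determined before $i(k)$ is drawn, expanding the square and averaging over the blocks gives
\begin{equation}\label{eq:identity}
\E_k\|x^{k+1}-z\|^2=\|x^k-z\|^2-\frac{2\alpha_k}N\langle r^k,x^k-z\rangle+\frac{\alpha_k^2}N\|r^k\|^2.
\end{equation}

\begin{lemma}[basic recursion]\label{lem:recursion}
Let $z$, $P$, and $D\ge0$ be determined before $i(k)$ is drawn, and let $G,L\ge0$ with $L\alpha_k<1$. If
\[
\langle r^k,x^k-z\rangle\ge P+D\qquad\text{and}\qquad\|r^k\|\le G+\sqrt{2LD},
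\]
then
\[
\E_k\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{2\alpha_k}NP+\frac{\alpha_k^2G^2}{N(1-L\alpha_k)}.
\]
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality with weights $1-L\alpha_k$ and $L\alpha_k$ gives
\[
\|r^k\|^2\le\big(G+\sqrt{2LD}\big)^2\le\frac{G^2}{1-L\alpha_k}+\frac{2D}{\alpha_k}.
\]
Substitute into \eqref{eq:identity}. The two terms containing $D$ cancel.
\end{proof}

\section{Analytical Results}
We now check the hypotheses of Lemma~\ref{lem:recursion} in the two cases. Both checks concern only the function $f$.

\subsection{A subgradient bound for convex functions}
\begin{lemma}[slack in the convex case]\label{lem:cvx}
Let $f$ be convex, $x,z\in\R^d$, and $r\in\partial f(x)$. Define $D\ge0$ by
\[
\langle r,x-z\rangle=f(x)-f(z)+D.
\]
Then $\|r\|\le G+\sqrt{2L_1D}$, where $G=L_1\|z\|+L_2$.
\end{lemma}
\begin{proof}
Assume $r\ne0$ and put $e=r/\|r\|$. By Assumption~\ref{ass}, the convex function $s\mapsto f(z+se)$ has slope at most $G+L_1s$ at $s\ge0$. The subgradient inequality for $r$, tested at $z+te$ with $t>0$, therefore gives
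\[
t\|r\|-D\le f(z+te)-f(z)\le Gt+\tfrac12L_1t^2.
\]
Hence $\|r\|\le G+\inf_{t>0}(D/t+L_1t/2)=G+\sqrt{2L_1D}$.
\end{proof}

\subsection{A subgradient bound for weakly convex functions}
The weakly convex results of \cite{ZCZL} assume one of two conditions.
\begin{enumerate}[label=(W.\alph*),itemsep=0.3ex,leftmargin=1.4cm]
\item\label{Wa} $L_1=0$. In this case put $G=L_2$ and $L=0$.
\item\label{Wb} $\overline\X$ lies in a ball $\{\|x\|\le R\}$, and $\partial f$ is globally metrically subregular: for some $\kappa_1>0$ and all $x$, $\dist(x,\overline\X)\le\kappa_1\dist(0,\partial f(x))$. In this case put
\[
\kappa_2=1+\kappa_1/\lambda,\qquad G=L_1R+L_2,\qquad L=\lambda\kappa_2^2L_1^2/\theta.
\]
\end{enumerate}

\begin{lemma}[slack in the weakly convex case]\label{lem:wcvx}
Assume \ref{Wa} or \ref{Wb}. Let $r\in\partial f(x)$ and $D=\frac{\theta\lambda}2\|\nabla f_\lambda(x)\|^2$. Then $\langle r,x-\hat x\rangle\ge2D$ and $\|r\|\le G+\sqrt{2LD}$.
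\end{lemma}
\begin{proof}
Write $g=\nabla f_\lambda(x)$, so that $x-\hat x=\lambda g$ and $g\in\partial f(\hat x)$. By \eqref{eq:mono},
$\langle r,x-\hat x\rangle\ge\lambda\|g\|^2-\rho\lambda^2\|g\|^2=2D$.
Under \ref{Wa}, the second claim is Assumption~\ref{ass}. Under \ref{Wb}, subregularity at $\hat x$ gives
\begin{equation}\label{eq:radius}
\|x\|\le\|\hat x\|+\lambda\|g\|\le R+\kappa_1\|g\|+\lambda\|g\|=R+\lambda\kappa_2\|g\|,
\end{equation}
and so $\|r\|\le G+L_1\lambda\kappa_2\|g\|=G+\sqrt{2LD}$.
\end{proof}

\section{Convergence Analysis in the Convex Case}
Call the index $j$ \emph{large} if $L_1\alpha_j>1/4$. There are finitely many large indices whenever $\alpha_k\to0$, and in particular under the condition imposed in \cite{ZCZL}:
\begin{equation}\label{eq:steps}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2\le\bar a<\infty.
\end{equation}

\begin{theorem}[rate in expectation]\label{thm:cvx}
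Let $f$ be convex and suppose that only finitely many indices are large. Let $x^*$ be the point of $\X^*$ nearest to $x^0$. Let $C$ be the maximum of $\frac43(L_1\|x^*\|+L_2)^2$ and the numbers $\E\|r^j\|^2$ with $j$ large. Then $\tilde x^k=\sum_{j=0}^k\alpha_jx^j/\sum_{j=0}^k\alpha_j$ satisfies, for every $k\ge0$,
\begin{equation}\label{eq:cvx}
\E[f(\tilde x^k)-f^*]\le\frac{N\dist^2(x^0,\X^*)+C\sum_{j=0}^k\alpha_j^2}{2\sum_{j=0}^k\alpha_j}.
\end{equation}
In particular, for $\alpha_k=\frac{\Delta}{\sqrt{k+1}\log(k+2)}$ with any $\Delta>0$,
\begin{equation}\label{eq:cvxrate}
\E[f(\tilde x^k)-f^*]\le\frac{\log(k+2)}{\sqrt{k+1}}\left(\frac{N\dist^2(x^0,\X^*)}{2\Delta}+\frac{C\Delta}{\log^22}\right).
\end{equation}
\end{theorem}

Under \eqref{eq:steps}, these are the bounds of \cite[Theorem 5.1]{ZCZL}, with $C$ in the role of the constant $C_1$ constructed in the proof there. Appendix~\ref{app} checks that $C\le C_1$.

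\begin{proof}
For every $j$,
\begin{equation}\label{eq:cvxstep}
2\alpha_j\E[f(x^j)-f^*]\le N\E\|x^j-x^*\|^2-N\E\|x^{j+1}-x^*\|^2+C\alpha_j^2.
\end{equation}
If $j$ is not large, this follows from Lemmas~\ref{lem:recursion} and~\ref{lem:cvx} with $z=x^*$, $P=f(x^j)-f^*$, and $L=L_1$. If $j$ is large, it follows from \eqref{eq:identity}, convexity, and the definition of $C$. Summing over $j\le k$ and applying Jensen's inequality proves \eqref{eq:cvx}. For \eqref{eq:cvxrate}, insert $\sum_{j=0}^k\alpha_j\ge(k+1)\alpha_k$ and
\[
\sum_{j\ge0}\frac{\alpha_j^2}{\Delta^2}\le\frac1{\log^22}+\frac1{2\log^23}+\int_2^\infty\frac{dt}{t\log^2t}<\frac2{\log^22}.\qedhere
\]
\end{proof}

The theorem also covers $\alpha_k=\Delta/\sqrt{k+1}$, which violates \eqref{eq:steps}, and gives the rate $\calO(\log k/\sqrt k)$ for every $\Delta>0$. If no index is large, then $C=\frac43(L_1\|x^*\|+L_2)^2$, whereas $C_1$ is exponential in $L_1^2\bar a/N$. Large steps must affect any valid constant. For $f(x)=x^2/2$ on $\R$ and $x^0=1$, taking $m$ steps of size $3$ gives $\tilde x^{m-1}=(1-(-2)^m)/(3m)$, so \eqref{eq:cvx} requires a constant exponential in $m$.

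The next corollary recovers \cite[Theorems 5.2 and 5.3, Corollary 5.1]{ZCZL}. The weighting in (a) and the use of Kronecker's lemma in (b) are standard and follow that paper.

\begin{corollary}[quadratic growth and almost sure convergence]\label{cor:cvx}
Let $f$ be convex.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0.3ex]
\item If $\dist^2(x,\X^*)\le\kappa_3(f(x)-f^*)$ for all $x$ and $\alpha_k=N\kappa_3/(k+1)$, then $\E\dist^2(x^{k+1},\X^*)\le NC_1\kappa_3^2/(k+1)$.
\item Under \eqref{eq:steps}, almost surely $x^k$ converges to a point of $\X^*$ and $f(x^k)\to f^*$. For the step sizes in \eqref{eq:cvxrate}, almost surely $f\big(\frac1{k+1}\sum_{j=0}^kx^j\big)-f^*=o\big(\log(k+2)/\sqrt{k+1}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $u_k=\E\dist^2(x^k,\X^*)$ and let $z$ in \eqref{eq:identity} be the projection of $x^k$ onto $\X^*$. Convexity, quadratic growth, and $\E\|r^k\|^2\le C_1$ (Appendix~\ref{app}) give
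\[
(k+1)^2u_{k+1}\le(k^2-1)u_k+NC_1\kappa_3^2\le k^2u_k+NC_1\kappa_3^2.
\]
Now sum over $k$.

(b) By \eqref{eq:cvxstep}, the series $S=\sum_k\alpha_k(f(x^k)-f^*)$ has finite mean, so it is almost surely finite. For $z\in\X^*$, Lemmas~\ref{lem:recursion} and~\ref{lem:cvx} show that
\[
\|x^k-z\|^2+\frac{4(L_1\|z\|+L_2)^2}{3N}\sum_{j\ge k}\alpha_j^2
\]
is a nonnegative supermartingale after the last large index. Thus, almost surely, $\|x^k-z\|$ converges for every $z$ in a fixed countable dense subset $Z$ of $\X^*$. Consider such an outcome with $S<\infty$. The iterates are bounded and $\liminf f(x^k)=f^*$, so they have an accumulation point $\bar x\in\X^*$. Then $\limsup\|x^k-\bar x\|\le2\|\bar x-z\|$ for all $z\in Z$, and hence $x^k\to\bar x$. Finally, for the step sizes in \eqref{eq:cvxrate}, Kronecker's lemma gives $\alpha_k\sum_{j\le k}(f(x^j)-f^*)\to0$. Jensen's inequality yields the rate.
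\end{proof}

\section{Convergence Analysis in the Weakly Convex Case}
\begin{theorem}[complexity in expectation]\label{thm:wcvx}
Assume \ref{Wa} or \ref{Wb}, with $G$ and $L$ as defined there. Let $\alpha_k=\alpha=\Delta/\sqrt{T+1}$ with $\Delta>0$ and $L\alpha<1$. Then
\begin{equation}\label{eq:wcvx}
\frac1{T+1}\sum_{k=0}^T\E\|\nabla f_\lambda(x^k)\|^2\le\frac1{(1-\lambda\rho)\sqrt{T+1}}\left(\frac{2N(f_\lambda(x^0)-f^*)}\Delta+\frac{G^2\Delta}{\lambda(1-L\alpha)}\right).
\end{equation}
\end{theorem}

The minimum over $k$ is at most the average, so $\calO(\varepsilon^{-4})$ iterations give $\min_k\E\|\nabla f_\lambda(x^k)\|^2\le\varepsilon^2$. Under \ref{Wa}, the right side of \eqref{eq:wcvx} is exactly that of \cite[Theorem 6.1(a)]{ZCZL}. Under \ref{Wb}, the step size restriction of \cite[Theorem 6.1(b)]{ZCZL} reads $L\alpha\le1/8$. The bracket there is $4N(f_\lambda(x^0)-f^*)/\Delta+4C_2\Delta$ with $C_2=(2L_1^2R^2+L_2^2)/\lambda$, which exceeds ours because $\frac87G^2\le4\lambda C_2$. In that paper, $\kappa_2$ is an unspecified constant satisfying $\dist(x,\overline\X)\le\kappa_2\|x-\hat x\|$. Any such constant gives the conclusion of \eqref{eq:radius} directly, so it may replace $1+\kappa_1/\lambda$ here.

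\begin{proof}
By the definition of the envelope, $f_\lambda(x^{k+1})\le f(\hat x^k)+\frac1{2\lambda}\|x^{k+1}-\hat x^k\|^2$. Apply Lemmas~\ref{lem:recursion} and~\ref{lem:wcvx} with $z=\hat x^k$ and $P=D$. For any step size with $L\alpha_k<1$, this gives
\begin{equation}\label{eq:wcvxstep}
\E_kf_\lambda(x^{k+1})\le f_\lambda(x^k)-\frac{\theta\alpha_k}{2N}\|\nabla f_\lambda(x^k)\|^2+\frac{\alpha_k^2G^2}{2\lambda N(1-L\alpha_k)}.
\end{equation}
Take expectations, sum over $k\le T$, use $f_\lambda\ge f^*$, and divide by $\theta\alpha(T+1)/(2N)$.
\end{proof}

Condition \ref{Wb} entered only through its consequence $\|x\|\le R+\kappa_1\|v\|$ for $v\in\partial f(x)$, which can be much easier to check. Consider robust phase retrieval, $f(x)=\frac1n\sum_i|(a_i^\top x)^2-b_i^2|$, where the matrix with rows $a_i^\top$ has full column rank and least singular value $\sigma$. A subgradient has the form $v=\frac2n\sum_i\xi_i(a_i^\top x)a_i$, with $|\xi_i|\le1$ and with $\xi_i=1$ whenever $(a_i^\top x)^2>b_i^2$. Therefore
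\[
\frac n2\|v\|\|x\|\ge\sum_i\xi_i(a_i^\top x)^2\ge\sum_i\big((a_i^\top x)^2-2b_i^2\big)\ge\sigma^2\|x\|^2-2\|b\|^2,
\]
and so $\|x\|\le\sqrt2\|b\|/\sigma+n\|v\|/(2\sigma^2)$. The results of this section thus apply to that problem without the subregularity result \cite[Proposition 4.1]{ZCZL}.

We finish by recovering \cite[Theorem 6.2 and Corollary 6.1]{ZCZL}. In place of the convergence lemma used there, we show that a cube has bounded variation. This device is borrowed from proofs of Barbalat-type lemmas \cite{Tao}.

\begin{corollary}[almost sure convergence]
Assume \eqref{eq:steps} and either \ref{Wa} or \ref{Wb}. Almost surely, $\nabla f_\lambda(x^k)\to0$ and all accumulation points of the iterates lie in $\overline\X$. For the step sizes in \eqref{eq:cvxrate}, $\liminf(k+1)^{1/4}\|\nabla f_\lambda(x^k)\|=0$ almost surely.
\end{corollary}
\begin{proof}
Put $s_k=\|\nabla f_\lambda(x^k)\|$. Eventually $L\alpha_k\le1/2$, so summing \eqref{eq:wcvxstep} in expectation shows that $\sum_k\alpha_ks_k^2<\infty$ almost surely. Fix such an outcome. Then $\liminf s_k=0$. The last claim also follows, since $\sum_k1/((k+1)\log(k+2))$ diverges.

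By \eqref{eq:mono} and \eqref{eq:moreau}, $\langle x-y,\hat x-\hat y\rangle\ge\theta\|\hat x-\hat y\|^2$, so $x\mapsto\hat x$ and $\nabla f_\lambda$ are Lipschitz. Lemma~\ref{lem:wcvx} then gives $\delta_k:=|s_{k+1}-s_k|\le c\alpha_k(1+s_k)$ for a constant $c$. In particular, $\sum_k\delta_k^2<\infty$. For $w_k=\min\{1,s_k\}$ we have $(1+s_k)w_k^2\le2s_k^2$, and hence
\[
|w_{k+1}^3-w_k^3|\le3\delta_k(w_k+\delta_k)^2\le12c\,\alpha_ks_k^2+6\delta_k^3.
\]
The right side is summable, so $w_k$ converges, necessarily to $0$. Thus $s_k\to0$. Every accumulation point is a zero of $\nabla f_\lambda$, and lies in $\overline\X$ by \eqref{eq:moreau}.
\end{proof}

\section{Conclusion}
Both main theorems of \cite{ZCZL} reduce to the pointwise inequality \eqref{eq:idea} and one telescoping sum. For convex objectives, the inequality comes from moving the test point of the subgradient inequality away from the minimizer. For weakly convex objectives, it comes from the error bound at the proximal point. Neither rate proof needs a uniform bound on the trajectory.

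\appendix
\section{Comparison of Constants}\label{app}
This comparison is not used in the proofs of Theorems~\ref{thm:cvx} and~\ref{thm:wcvx}. Let $f$ be convex and assume \eqref{eq:steps}. Fix any $z\in\X^*$ and put $\beta=4L_1^2\|z\|^2+2L_2^2$ and $\tau=4L_1^2\bar a/N$. The constant of \cite{ZCZL} is
\[
C_1=28L_1^2B_1+16L_1^2\|z\|^2+2L_2^2,\qquad B_1=\big(\|x^0-z\|^2+\beta\bar a/N\big)e^{1+\tau}.
\]
Projection is nonexpansive, so $\|x^*-z\|\le\|x^0-z\|$ and
\[
\tfrac43(L_1\|x^*\|+L_2)^2\le4L_1^2\|x^*\|^2+2L_2^2\le8L_1^2\|x^0-z\|^2+8L_1^2\|z\|^2+2L_2^2\le C_1.
\]
For the large indices, we use the product estimate from which $B_1$ originates. Put $H_k=\beta+4L_1^2\E\|x^k-z\|^2$. Assumption~\ref{ass} gives $\E\|r^k\|^2\le H_k$. Since $\langle r^k,x^k-z\rangle\ge0$, identity \eqref{eq:identity} gives $H_{k+1}\le(1+4L_1^2\alpha_k^2/N)H_k$. Using $e^\tau\le1+\tau e^\tau$, we obtain for every $k$
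\[
\E\|r^k\|^2\le H_0e^\tau\le\beta+4L_1^2B_1\le C_1.
\]
Hence $C\le C_1$.

\end{document}
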